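# Nash equilibrium seeking under partial decision information: Proximal-point convergence from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fully distributed proximal-point algorithm for convex games over networks. Bianchi and Grammatico proved that it converges to a Nash equilibrium under restricted monotonicity, even for nonsmooth costs. We give a short, self-contained proof of their theorem, with the same hypotheses, by evaluating one inequality at three points. The argument needs neither continuity of the update nor closedness of an operator graph, and it also covers games in which both fail.

## I. Introduction

In Nash equilibrium (NE) seeking under partial decision information, an agent's cost may depend on strategies that the agent never observes. The usual remedy is to store estimates of these strategies and average them with neighbors. A convergence proof must then show that the estimates settle, that they agree, and that their common value is an equilibrium.

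Gradient schemes of this type have been analyzed for Lipschitz game mappings, with vanishing steps [2] or fixed steps [3], [4]. Bianchi, Belgioioso and Grammatico introduced the preconditioned proximal-point (PPP) algorithm for strongly monotone, Lipschitz games [5], [6]. Bianchi and Grammatico then showed that, for continuous convex games, restricted monotonicity of an augmented operator suffices [1, Th. 1].

Their proof rewrites the algorithm as a resolvent iteration and relies on three further results. The first says that every zero of the augmented operator is an equilibrium at consensus; it is quoted from [4, Prop. 1]. The second is a convergence theorem for resolvents of restricted monotone operators [6, Th. 1]. The third is continuity of the resolvent [1, Lem. 3]. This is the main technical step, and it requires a separate boundedness argument for parametric minimizers.

The shortest alternative known to us is to apply the later general theorem of Evens, Pas, Latafat and Patrinos [7, Th. 2.4]. One must still identify the zeros. In place of continuity, one must verify that the operator has a closed graph, which involves limits of subgradients and normal vectors.

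Here we work directly with the iterates. This note makes two contributions:

- We prove [1, Th. 1] without any of these results. One inequality gives stability when tested at an equilibrium, consensus when tested at the current strategies, and the Nash property when tested at a unilateral deviation. The only result we import is the first-order optimality condition for convex minimization (§IV-A).
- We show that the same proof applies to a class of discontinuous costs, including a game whose resolvent is discontinuous and whose operator graph is not closed (§IV-B).

The Appendix contains the complete proofs.

## II. Preliminaries

*1) Notation.* We write $\mathrm{col}(\cdot)$ for stacked vectors, $\mathbf 1_N$ for the all-ones vector and $\otimes$ for the Kronecker product. For a symmetric matrix $P\succeq0$, let $\langle x,y\rangle_P:=x^\top Py$ and $\|x\|_P^2:=x^\top Px$.

*2) Convex analysis.* The subdifferential of a convex function $\psi:\mathbb R^m\to\mathbb R$ and the normal cone of a convex set $S$ are
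$$\partial\psi(z):=\{u\mid \psi(z)-\psi(y)\le\langle u,z-y\rangle\ \ \forall y\in\mathbb R^m\},$$
$$\mathrm N_S(z):=\{v\mid\langle v,y-z\rangle\le0\ \ \forall y\in S\},$$
with $\mathrm N_S(z):=\varnothing$ for $z\notin S$.

We use the following optimality condition [8, Ths. 23.8, 25.1, 27.4]. Let $\psi,q:\mathbb R^m\to\mathbb R$ be convex, with $q$ differentiable. If $z$ minimizes $\psi+q$ over a convex set $S$, then
$$\exists u\in\partial\psi(z):\qquad\langle u+\nabla q(z),\,z-y\rangle\le0\quad\forall y\in S.\tag{1}$$

*3) Operators.* The zero set of a set-valued operator $\mathcal F$ is $\mathrm{zer}(\mathcal F):=\{z\mid 0\in\mathcal F(z)\}$.

**Definition 1** (Restricted monotonicity [1]). We call $\mathcal F$ restricted monotone with respect to a nonempty set $\Sigma$ if $\langle v-v^\star,z-z^\star\rangle\ge0$ whenever $z^\star\in\Sigma$, $v^\star\in\mathcal F(z^\star)$ and $v\in\mathcal F(z)$.

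## III. Mathematical setup

The setting and the assumptions are those of [1].

### A. The game

Agent $i\in\mathcal I:=\{1,\dots,N\}$ has a strategy $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$ and a cost $f_i:\mathbb R^n\to\mathbb R$, where $n:=\sum_in_i$. We write $f_i(x)=f_i(x_i,x_{-i})$ and $\mathcal X:=\prod_i\mathcal X_i$.

**Definition 2.** A point $x^\star\in\mathcal X$ is a NE if $f_i(x^\star)\le f_i(y_i,x^\star_{-i})$ for all $i\in\mathcal I$ and $y_i\in\mathcal X_i$.

**Assumption 1** (Convexity). The sets $\mathcal X_i$ are nonempty, closed and convex. Each cost $f_i$ is jointly continuous, and convex in $x_i$.

**Assumption 2** (Existence). A NE exists.

### B. The communication network

The agents are the nodes of a graph with weight matrix $W=[w_{i,j}]$, whose entries are positive on edges and zero elsewhere.

**Assumption 3** (Connectivity). The graph is undirected and connected, and $W$ is symmetric and doubly stochastic with positive diagonal.

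Let $\boldsymbol W:=W\otimes I_n$, $\Phi:=I+\boldsymbol W$ and $L:=I-\boldsymbol W$. For $\boldsymbol x=\mathrm{col}(\boldsymbol x_1,\dots,\boldsymbol x_N)\in\mathbb R^{Nn}$, expanding the squares gives
$$\boldsymbol x^\top(I\pm\boldsymbol W)\boldsymbol x=\tfrac12\sum_{i,j}w_{i,j}\|\boldsymbol x_i\pm\boldsymbol x_j\|^2.\tag{2}$$
The terms with $i=j$ show that $\Phi\succ0$. Also $L\succeq0$, and by connectivity $\|\boldsymbol x\|_L=0$ only if all the $\boldsymbol x_i$ coincide. Conversely, $L(\mathbf 1_N\otimes y)=0$ for every $y\in\mathbb R^n$.

### C. Estimates and augmented operators

Agent $i$ stores a vector $\boldsymbol x_i\in\mathbb R^n$. Its block $\boldsymbol x_{i,i}=x_i$ is the agent's own strategy, and the remaining blocks $\boldsymbol x_{i,-i}$ estimate $x_{-i}$. Let $\mathcal R$ be the matrix that extracts the actual strategies, so that $\mathcal R\boldsymbol x=\mathrm{col}((\boldsymbol x_{i,i})_{i\in\mathcal I})=x$. Let $\boldsymbol{\mathcal X}:=\{\boldsymbol x\mid\mathcal R\boldsymbol x\in\mathcal X\}$. For $\alpha>0$, define
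$$\begin{aligned}
\boldsymbol F(\boldsymbol x)&:=\mathrm{col}\big((\partial_{x_i}f_i(x_i,\boldsymbol x_{i,-i}))_{i\in\mathcal I}\big),\\
\mathcal F_\alpha(\boldsymbol x)&:=\alpha\mathcal R^\top\boldsymbol F(\boldsymbol x)+L\boldsymbol x,\\
\mathcal A_\alpha(\boldsymbol x)&:=\mathcal F_\alpha(\boldsymbol x)+\mathrm N_{\boldsymbol{\mathcal X}}(\boldsymbol x).
\end{aligned}$$
The monotonicity hypothesis keeps its label from [1].

**C4.** $\mathcal F_\alpha$ is restricted monotone with respect to $\mathrm{zer}(\mathcal A_\alpha)$.

## IV. The PPP algorithm

**Algorithm 1** ([5], [1]). Choose any $\boldsymbol x^0\in\mathbb R^{Nn}$. For $k\ge0$, each agent $i$ computes
$$\begin{aligned}
\tilde{\boldsymbol x}_i^k&=\tfrac12\Big(\boldsymbol x_i^k+\sum_jw_{i,j}\boldsymbol x_j^k\Big),\\
\boldsymbol x_{i,-i}^{k+1}&=\tilde{\boldsymbol x}_{i,-i}^k,\\
x_i^{k+1}&=\operatorname*{argmin}_{y_i\in\mathcal X_i}\Big(f_i(y_i,\tilde{\boldsymbol x}_{i,-i}^k)+\tfrac1\alpha\|y_i-\tilde{\boldsymbol x}_{i,i}^k\|^2\Big).
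\end{aligned}$$

The minimizer exists and is unique by strong convexity. In particular, $x^k:=\mathcal R\boldsymbol x^k\in\mathcal X$ for $k\ge1$.

### A. Convergence

The analysis uses the algorithm only through this feasibility and the next inequality, whose free parameter is a single strategy profile $y$.

**Lemma 1.** Under Assumptions 1 and 3, for each $k\ge1$ there is $u^k\in\boldsymbol F(\boldsymbol x^k)$ such that, for all $y\in\mathcal X$,
$$\alpha\langle u^k,x^k-y\rangle+\|\boldsymbol x^k\|_L^2\ \le\ \langle\boldsymbol x^{k-1}-\boldsymbol x^k,\ \boldsymbol x^k-\mathbf 1_N\otimes y\rangle_\Phi.\tag{3}$$

**Theorem 1** ([1, Th. 1]). Suppose that Assumptions 1–3 are satisfied, and run Algorithm 1 with any $\alpha>0$ for which C4 holds. Then $\boldsymbol x^k\to\mathbf 1_N\otimes\bar x$ for some NE $\bar x$.

The proof makes three substitutions in (3).

| Test point $y$ | Left side of (3) | Consequence |
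|---|---|---|
| a NE $x^\star$ | nonnegative, by C4 | the iterates are bounded and the right side tends to zero |
| the current strategies $x^k$ | the disagreement $\Vert\boldsymbol x^k\Vert_L^2$ | the estimates approach consensus |
| a deviation $(y_i,x_{-i}^k)$ | at least $\alpha$ times agent $i$'s estimated gain | cluster points are equilibria |

**Remark 1.** Several ingredients are borrowed. The matrix $\Phi$ and the cancellation behind Lemma 1 come from [5, Lem. 2]. The first substitution and the closing step form the classical Fejér argument for proximal methods [9], used under restricted monotonicity in [6]. Taking limits in an optimality inequality is also standard: see [10] for equilibrium problems and [6, Ex. 2] for continuous single-valued operators.

The simplification comes from the last two test points, which move with the iterate. The second removes the game from (3), so consensus follows without studying the zeros of $\mathcal A_\alpha$. The third leaves a comparison of two cost values, to which Assumption 1 applies directly. We never need to bound the subgradients $u^k$, take their limits, or examine how a minimizer depends on its data.

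### B. Discontinuous costs

Joint continuity of the costs is used in only one sentence of the proof. It can be replaced by the following condition, a variant of the transfer continuity conditions used in existence theory for discontinuous games [11].

**(D)** For every $x\in\mathcal X$ that is not a NE, there are $i\in\mathcal I$, $y_i\in\mathcal X_i$ and $\varepsilon>0$ such that $f_i(z)-f_i(y_i,z_{-i})\ge\varepsilon$ for all $z$ in a neighborhood of $x$ in $\mathbb R^n$.

**Corollary 1.** Theorem 1 remains true if joint continuity in Assumption 1 is replaced by (D).

The next example shows that the regularity properties required in [1] and [7] are not implicit in our argument.

**Example 1.** Let $N=2$, $\mathcal X_1=\mathcal X_2=\mathbb R$ and $f_i(x)=a(x_{-i})|x_i|$, where $a(t)=1$ for $t\le0$ and $a(t)=2$ for $t>0$. The only NE is $0$. Condition (D) holds with $y_i=0$ and any $i$ such that $x_i\ne0$.

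Every $u\in\boldsymbol F(\boldsymbol x)$ satisfies $u_ix_i\ge|x_i|$. At a zero $\boldsymbol x$ of $\mathcal A_\alpha$ we have $\alpha\langle u,x\rangle+\|\boldsymbol x\|_L^2=0$ for some such $u$, so $\mathrm{zer}(\mathcal A_\alpha)=\{0\}$. Since $\boldsymbol F(0)=[-1,1]^2$, we have $\langle u-u^\star,x\rangle\ge0$ for all $u^\star\in\boldsymbol F(0)$. Thus C4 holds for every $\alpha>0$, and Corollary 1 applies.

However, from $\boldsymbol x^0=\mathbf 1_2\otimes(\alpha,t)$ the algorithm returns $x_1^1=0$ if $t>0$ and $x_1^1=\alpha/2$ if $t=0$. The update is therefore discontinuous. Moreover, $\mathcal A_\alpha(\mathbf 1_2\otimes(1,t))$ contains $2\alpha\mathcal R^\top\mathbf 1_2$ for every $t>0$ but not for $t=0$, so the graph of $\mathcal A_\alpha$ is not closed.

## V. Conclusion

Under restricted monotonicity, stability, consensus and the Nash property for the PPP algorithm all follow from the agents' optimality conditions, summed at a common strategy profile. It would be useful to find equally simple test points for the primal-dual schemes of [6], where the agents also share constraints.

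## Appendix

### 1) Proof of Lemma 1

Apply (1) to the minimization that defines $x_i^k$. Since $\tilde{\boldsymbol x}_{i,-i}^{k-1}=\boldsymbol x_{i,-i}^k$, we obtain $u_i^k\in\partial_{x_i}f_i(x_i^k,\boldsymbol x_{i,-i}^k)$ such that, for all $y\in\mathcal X$,
$$\alpha\langle u_i^k,x_i^k-y_i\rangle\le2\langle\tilde{\boldsymbol x}_{i,i}^{k-1}-x_i^k,\ x_i^k-y_i\rangle=2\langle\tilde{\boldsymbol x}_i^{k-1}-\boldsymbol x_i^k,\ \boldsymbol x_i^k-y\rangle.$$
Because $2\tilde{\boldsymbol x}^{k-1}=\Phi\boldsymbol x^{k-1}$ and $2I=\Phi+L$,
$$2(\tilde{\boldsymbol x}^{k-1}-\boldsymbol x^k)=\Phi(\boldsymbol x^{k-1}-\boldsymbol x^k)-L\boldsymbol x^k.$$
Summing the inequalities over $i$ and using $L(\mathbf 1_N\otimes y)=0$ gives (3). ∎

### 2) Proof of Theorem 1

*(a) Take $y=x^\star$, an arbitrary NE.* Let $\boldsymbol x^\star:=\mathbf 1_N\otimes x^\star$. Applying (1) with $q=0$ to each agent gives $u^\star\in\boldsymbol F(\boldsymbol x^\star)$ with $\langle u^\star,z-x^\star\rangle\ge0$ for all $z\in\mathcal X$. Thus $-\alpha\mathcal R^\top u^\star\in\mathrm N_{\boldsymbol{\mathcal X}}(\boldsymbol x^\star)$, and $\boldsymbol x^\star\in\mathrm{zer}(\mathcal A_\alpha)$ since $L\boldsymbol x^\star=0$. By C4,
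$$\alpha\langle u^k,x^k-x^\star\rangle+\|\boldsymbol x^k\|_L^2\ \ge\ \alpha\langle u^\star,x^k-x^\star\rangle\ \ge\ 0.$$
So the right side of (3) is nonnegative, that is,
$$\|\boldsymbol x^k-\boldsymbol x^\star\|_\Phi^2+\|\boldsymbol x^{k-1}-\boldsymbol x^k\|_\Phi^2\ \le\ \|\boldsymbol x^{k-1}-\boldsymbol x^\star\|_\Phi^2.\tag{4}$$
A NE exists and $\Phi\succ0$, so summing (4) shows that $(\boldsymbol x^k)$ is bounded and $\boldsymbol x^{k-1}-\boldsymbol x^k\to0$. Hence the right side of (3) tends to zero along every bounded sequence of test points.

*(b) Take $y=x^k$.* The first term in (3) vanishes, so $\|\boldsymbol x^k\|_L\to0$. By boundedness and (2), a subsequence of $(\boldsymbol x^k)$ converges to a point $\mathbf 1_N\otimes\bar x$. Since $\mathcal X$ is closed, $\bar x\in\mathcal X$.

*(c) Take $y=(y_i,x_{-i}^k)$, with any fixed $i\in\mathcal I$ and $y_i\in\mathcal X_i$.* The definition of a subgradient and (3) give
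$$\limsup_{k\to\infty}\big[f_i(\boldsymbol x_i^k)-f_i(y_i,\boldsymbol x_{i,-i}^k)\big]\ \le\ \limsup_{k\to\infty}\,\langle u_i^k,x_i^k-y_i\rangle\ \le\ 0.\tag{5}$$
Along the subsequence $\boldsymbol x_i^k\to\bar x$, so continuity of $f_i$ yields $f_i(\bar x)\le f_i(y_i,\bar x_{-i})$. Hence $\bar x$ is a NE.

We may therefore use (4) with $x^\star=\bar x$. The distance $\|\boldsymbol x^k-\mathbf 1_N\otimes\bar x\|_\Phi$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. ∎

### 3) Proof of Corollary 1

Each $f_i(\cdot,x_{-i})$ is finite and convex, so Algorithm 1 is still well defined. Lemma 1 and the argument up to (5) do not use joint continuity. If $\bar x$ were not a NE, the pair $(i,y_i)$ given by (D) at $\bar x$ would contradict (5) along the subsequence. So $\bar x$ is a NE, and (4) gives convergence as before. ∎
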